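# On the Price of Keeping Prototypes Near the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype rules classify by nearest neighbors among points selected from a random pool. A standard way to compress them is to keep only a thin layer of prototypes around the decision boundary. We ask how the width of this layer limits accuracy. Consider a pool of $m$ points in $\mathbb R^d$, a smooth closed boundary, and prototypes within distance $r\ge m^{-1/d}\log^3m$ of it. We show that the best possible resolution of the boundary is, up to logarithmic factors,
$$\max\big\{m^{-2/d}/r,\ (m^2r^{d-2})^{-1/(d+1)}\big\}.$$
The lower bound covers all subsets and all labelings of the pool, even when the distribution is known and polylogarithmically many neighbors vote. A rule that selects mirror-image pairs attains it. As a consequence, for regression functions of smoothness $\beta\ge2$, prototypes selected from the training set can achieve the minimax rate, up to logarithmic factors, if and only if $\beta(d-3)\le 2d$.

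## 1 Introduction

A nearest-neighbor classifier rarely needs all of its training points. Since Hart (1968), the usual advice has been to keep those near the decision boundary. Methods that prefer interior points also exist, and the two families have been compared extensively in experiments (García et al. 2012). The theory has mostly concerned how many points must be kept (Gottlieb, Kontorovich, and Nisnevitch 2014; Flores-Velazco and Mount 2019). Here we study what accuracy a given placement permits.

The simplest case is a noiseless Poisson sample of intensity $m$ and a smooth boundary in $\mathbb R^d$. The 1-NN rule then errs on a volume of order $m^{-1/d}$, the spacing of the sample (Heveling and Reitzner 2009; Reitzner, Spodarev, and Zaporozhets 2012). Deleting points can move the classifier's boundary. With exponentially many subsets available, it is unclear how accurate the best one is.

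**Prototype learning rules.** These rules select points from a pool, label them using the data, and predict by the nearest selected point (Devroye, Györfi, and Lugosi 1996, Chapter 19). Rates for Hölder exponent at most one are known for Proto-$k$-NN (Xue and Kpotufe 2018; Györfi and Weiss 2021), OptiNet (Kerem and Weiss 2023), and Proto-NN (Bettinger, Portier, and Saumard 2026; Györfi, Kroll, and Walk 2026). These analyses control the bias through distances to prototypes, so they do not go below the resolution $m^{-1/d}$.

Kerem and Weiss draw the prototypes from a separate unlabeled pool. Their scheme ProtoComp reduces OptiNet to a "blanket" around the decision boundary, which in their main example has width $\widetilde O(m^{-1/d})$. This suggests a question that, to our knowledge, has not been asked. *Given the size of the pool and the width of the blanket, how accurate can a prototype rule be?*

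**Main contributions.** Our first result is a lower bound (Theorem 1). No blanket of width $r$, however many prototypes it contains, resolves the boundary more finely than
$$\varepsilon_*(m,r)=\max\Big\{\frac{m^{-2/d}}r,\ \big(m^2r^{d-2}\big)^{-1/(d+1)}\Big\},\qquad m^{-1/d}\le r\le1,\tag{1}$$
up to logarithmic factors. This quantity falls from $m^{-1/d}$ to $m^{-2/(d+1)}$ as $r$ grows. For $d\ge3$, reaching the best exponent requires prototypes at distance $m^{-o(1)}$ from the boundary.

Our second result is a polynomial-time scheme, ProtoMirror, that attains (1) up to logarithmic factors (Theorem 2). Together, the two results give the optimal error in terms of the number of labels, the pool size and the width (Theorem 3).

The exponent $2/(d+1)$ also appears in minimax estimation of an unknown $C^2$ boundary (Mammen and Tsybakov 1995). There the obstruction is lack of information, whereas Theorem 1 applies to each fixed boundary, including a known sphere. The idea of mirroring sites across a surface comes from work in which sites can be placed freely (Salzberg et al. 1995; Abdelkader et al. 2020). Weighted sites far from the surface are used by Amenta, Choi, and Kolluri (2001). Our task is to determine how well a random pool can imitate such configurations, and to exclude all better ones.

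## 2 Problem setup

Let $d\ge2$ and let $K\subset\mathbb R^d$ be a known convex body of diameter at most one. The instance $X\in K$ has law $\mu$, and its label is $Y\in\{-1,+1\}$. Put $P(x)=\mathbb P\{Y=1\mid X=x\}$ and $\eta=|2P-1|$, and let $g^*$ be the Bayes classifier. The excess error of a classifier $g$ is
$$\mathcal E(g)=\int \eta\,\mathbb I_{\{g\ne g^*\}}\,d\mu .$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,t)$ for a ball, and $\operatorname{Bis}(p,q)$ for the hyperplane bisecting $p$ and $q$. The decision boundary is $\Sigma$, the distance to it is $\delta(x)$, and $\mathcal B_t=\{x:\delta(x)\le t\}$. Positive constants $c,C$ may vary between occurrences and are independent of $m,n,k,r,\varepsilon$. A tilde on $O$, $\Omega$ or $\Theta$ suppresses powers of logarithms. Proofs appear in the supplementary material.

### 2.1 Prototype learning rules

The learner receives $n$ independent labeled examples and an independent *pool* of $m$ draws from $\mu$. Let $S$ be a nonempty subset of the pool. A *$k$-prototype classifier* on $S$ is any classifier whose value at $x$ is determined by the ordered list of the $\min\{k,|S|\}$ points of $S$ nearest to $x$, with ties broken by index. The case $k=1$ is the 1-NN rule with arbitrary labels. Larger $k$ includes majority votes and rank-weighted votes.

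The classifier has *width $r$* if $S\subset\mathcal B_r$. Width $1$ imposes no restriction.

## 3 Error and width

We use one constant $H\ge1$ in all assumptions. The strong density condition (**SDC**) requires $\mu$ to have a density between $1/H$ and $H$ on $K$.

**Definition 1.** The smooth boundary condition (**SBC**) holds if:

- $\Sigma$ is a nonempty compact $C^2$ hypersurface without boundary, and $\mathcal B_{1/H}\subset K$;
- $g^*$ extends to a function that is constant on each component of $\mathbb R^d\setminus\Sigma$;
- the signed distance $\sigma=g^*\delta$ is $C^2$ on $\mathcal B_{1/H}$, with $\|\nabla^2\sigma\|\le H$.

For large enough $H$, this covers every closed $C^2$ boundary in the interior of $K$ across which $g^*$ changes sign. The next condition comes from Blaschzyk and Steinwart (2018), and is the one Kerem and Weiss use for ProtoComp.

**Definition 2.** The geometric margin condition (**GMC**) holds with exponent $\xi\ge0$ if $\eta\ge\delta^\xi/H$ on $K\setminus\Sigma$. It is *two-sided* if also $\eta\le H\delta^\xi$ there.

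**Theorem 1.** *There is $a=a(d)$ with the following property. Fix a distribution satisfying SDC, SBC and GMC. For all sufficiently large $m$, all $1\le k\le m$ and all $r\in[m^{-1/d},1]$, with probability at least $1-1/m$ over the pool, every $k$-prototype classifier $g$ of width $r$ satisfies*
$$\mathcal E(g)\ge\left(\frac{\varepsilon_*(m,r)}{(k\log m)^a}\right)^{1+\xi}.$$

An informal count explains (1). A flat facet stays within $\varepsilon$ of a curved boundary over a patch of diameter $\sqrt\varepsilon$. Suppose the facet is generated by prototypes $p,q$ at distance about $r$ from the patch.

Then $p$ has tangential freedom $\sqrt\varepsilon$. Its normal freedom is only $\min\{r,\varepsilon/r\}$, since otherwise it hides its neighbors or is hidden by them. Its partner $q$ must match the mirror image of $p$ to within $r\sqrt\varepsilon$ tangentially and $\varepsilon$ normally. The expected number of such pairs is of order
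$$\Lambda(\varepsilon)=m^2\varepsilon^dr^{d-2}\min\{\varepsilon,r^2\},\tag{2}$$
and $\varepsilon_*$ is the solution of $\Lambda(\varepsilon)=1$.

The proof must also exclude zigzag boundaries, long thin facets and prototypes that serve many facets. It shows that every accurate configuration puts many pairs into one small region of $\mathbb R^d\times\mathbb R^d$. Only polynomially many regions need to be considered, so no union bound over subsets is required.

## 4 Mirror compression

We now describe **ProtoMirror**. Its inputs are the pool, a pilot classifier $\hat g$, a resolution $\varepsilon$ and a width $r$. Set
$$h=\sqrt\varepsilon,\qquad \Delta=\min\{r/8,\varepsilon/r\},\qquad A=32H+6.$$
Write each ordered pair of distinct pool points as $(p,q)=(o+bu,\,o-bu)$, with $b>0$ and $|u|=1$. Choose an orthonormal basis $v_1,\dots,v_{d-1}$ of $u^\perp$ as a measurable function of $u$. The *test points* of the pair are the $4(d-1)$ points $o\pm hv_i\pm A\varepsilon u$.

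1. Accept the pair if $r/2\le b\le r/2+2\Delta$, its test points lie in $K$, and, for every $i$,
$$\hat g(o\pm hv_i+A\varepsilon u)=+1,\qquad \hat g(o\pm hv_i-A\varepsilon u)=-1.$$
2. Select a maximal family of accepted pairs whose midpoints are at least $h$ apart.
3. Label the selected points $p$ by $+1$ and the selected points $q$ by $-1$. Return their 1-NN classifier.

If no pair is accepted, or a point receives both labels, the scheme returns one arbitrary prototype. Step 2 is the net construction of OptiNet, applied to midpoints. The scheme makes $O(m^2)$ calls to the pilot.

**Theorem 2.** *Assume SDC and SBC. There are $C,m_0$, depending only on $d$ and $H$, such that the following holds whenever*
$$m\ge m_0,\qquad m^{-1/d}\le r\le \frac1{32H},\qquad \varepsilon_*(m,r)\log^2m\le\varepsilon\le r/C.$$
*With probability at least $1-m^{-2}$ over the pool, for every pilot that agrees with $g^*$ at the test points in $K\setminus\mathcal B_\varepsilon$, the output of ProtoMirror has width $r$, uses at most $C\varepsilon^{-(d-1)/2}$ prototypes, and agrees with $g^*$ outside $\mathcal B_{C\varepsilon}$.*

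Take $\hat g=g^*$ and assume the two-sided GMC. Theorems 1 and 2 then show that, with high probability, the best 1-prototype classifier of width $r\in[m^{-1/d}\log^3m,1]$ has excess error
$$\widetilde\Theta\big(\varepsilon_*(m,r)^{1+\xi}\big).$$
The two terms in (1) cross at $r=m^{-2/(3d)}$. In the plane, widening the blanket beyond this point does not improve the exponent. For $d\ge3$, the exponent keeps improving until the width is constant.

### 4.1 Mirror compression applied to local polynomials

For $\beta\ge1$, let $\mathcal P_\beta$ consist of the distributions satisfying SDC, SBC and the two-sided GMC with $\xi=1$, for which $P$ extends to a $\beta$-Hölder function on $\mathbb R^d$ with constant $H$. This means that its Taylor remainder of degree $\lceil\beta\rceil-1$ is at most $H|x-x'|^\beta$.

Since $\Sigma$ is unknown, we say that a learning rule has width $r$ if, for each distribution in $\mathcal P_\beta$, its output has width $r$ with probability at least $1/2$. Put $\varepsilon_n=n^{-\beta/(2\beta+d)}$.

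**Theorem 3.** *Let $n$ be sufficiently large, $m\le n^d$, and $(\varepsilon_n+m^{-1/d})\log^3n\le r\le1$. Put $\bar\varepsilon=\varepsilon_n+\varepsilon_*(m,r)$.*

*(a) ProtoMirror, with suitable parameters and a local polynomial pilot, has width $r$ and satisfies*
$$\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E=\widetilde O(\bar\varepsilon^{\,2}).$$
*With probability tending to one, it keeps $O(\bar\varepsilon^{\,-(d-1)/2})$ prototypes.*

*(b) Let $\beta\ge2$ and let $H$ be sufficiently large in terms of $K$ and $\beta$. Every $k$-prototype rule of width $r$, with $k$ at most polylogarithmic in $n$, satisfies*
$$\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E=\widetilde\Omega(\bar\varepsilon^{\,2}).$$
*Every learning rule whatsoever satisfies $\sup_{\mathcal P_\beta}\mathbb E\,\mathcal E\ge c\varepsilon_n^2$.*

Suppose, in the setting of (b), that the prototypes must be training instances and that their position is unrestricted. Theorem 1 still applies, because it holds for all subsets and labelings at once. Part (a) applies after splitting the sample in half. The optimal rate of such rules is therefore
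$$\widetilde\Theta\big(n^{-2\beta/(2\beta+d)}+n^{-4/(d+1)}\big).$$
This matches the minimax rate, up to logarithmic factors, exactly when
$$\beta(d-3)\le2d.$$
Thus prototype selection can exploit every order of smoothness in dimensions two and three. For $d\ge4$, it saturates at $\beta=2d/(d-3)$.

Unlabeled data removes the saturation. The smallest pool that permits the minimax rate has size $\widetilde\Theta(\varepsilon_n^{-(d+1)/2})$. A blanket of width $\widetilde O(\varepsilon_n)$ needs a pool of size $\widetilde\Omega(\varepsilon_n^{-d})$.

For comparison, the example of Kerem and Weiss has $\beta=\xi=1$ and a smooth boundary. Their bounds use a pool of size $\widetilde O(n^{d/(d+2)})$ and retain $\widetilde O(n^{(d-1)/(d+2)})$ prototypes. On $\mathcal P_1$, part (a) gives the same error rate, up to logarithms, with a pool of size $O(n^{(d+1)/(2d+4)})$ and $O(n^{(d-1)/(2d+4)})$ prototypes.

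## 5 Conclusion

We determined, up to logarithmic factors, how the pool size and the distance of the prototypes from a smooth boundary limit accuracy. Keeping only a thin blanket has a polynomial cost. Even unrestricted selection saturates in dimension four and above.

The exact logarithmic factors remain open, as does tuning ProtoMirror without knowing $H$ and $\beta$. The supplementary material shows that polynomially many votes can overcome the barrier. We do not know the optimal dependence on $k$.

# Supplementary Material

The following consequences of (1) and (2) are used throughout:
$$\frac1m\le\varepsilon_*\le m^{-1/d}\le r,\qquad \Lambda(t\varepsilon_*)\le t^d\ \ (t\le1),\qquad \Lambda(t\varepsilon_*)\ge t^d\ \ (t\ge1).$$

## A Proof of Theorem 1

Put
$$M=k\log m,\qquad \varepsilon=\varepsilon_*M^{-a},\qquad \tau=\sqrt{\varepsilon r},$$
where $a\ge18$ will be chosen in terms of $d$. In this proof, constants and the threshold on $m$ may depend on the distribution and on $a$.

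We write $F\preceq G$ if $F\le M^{a'}G$ for large $m$, where **$a'$ depends only on $d$ and not on $a$**. Any constant is eventually smaller than $M$. Also $\log(1/\varepsilon)\le(2a+1)\log m$, so there are eventually at most $M^2$ dyadic scales in $[\varepsilon,4]$. Note that $\varepsilon/\tau\to0$ and $\tau\le\min\{r,\sqrt\varepsilon\}$.

We work on a curved patch of $\Sigma$, written as a graph $x(s)=(s,\varphi(s))$. Let $\nu(s)$ be its upward unit normal, and let $T_s:\mathbb R^d\to\mathbb R^{d-1}$ be the transpose of the Jacobian of $x$. If $|\nabla\varphi|\le1/4$, then $|T_sz|$ is between one and two times the length of the component of $z$ orthogonal to $\nu(s)$. The four lemmas below are proved after the main argument.

**Lemma 4.** *There are orthonormal coordinates, a cube $U\subset\mathbb R^{d-1}$ centered at zero, and a $C^2$ function $\varphi$ on $3U$ whose graph lies in $\Sigma$, such that*
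$$|\nabla\varphi|\le1/4,\qquad -CI\le\nabla^2\varphi\le-cI.$$
*For $s\in U$ and $0<t\le\varepsilon$, the points $x(s)\pm te_d$ lie in $K$, have opposite Bayes labels, and are at distance at least $t/2$ from $\Sigma$. Moreover, for $s\in U$, $|y-x(s)|\le\varepsilon$ and $z,z'\in K\cap\mathcal B_r$,*
$$|z-z'|\le C\Big(r+|T_s(z-z')|+\big||z-y|^2-|z'-y|^2\big|\Big).\tag{3}$$

Fix a nonempty finite set $S\subset K\cap\mathcal B_r$ and a number $t\in[\varepsilon/2,\varepsilon]$. Put $y_\pm(s)=x(s)\pm te_d$. For $j\le\min\{k,|S|\}$, let $\pi_j^\pm(s)$ be the $j$th nearest point of $S$ to $y_\pm(s)$. The next lemma says that, around most locations, these points vary in a controlled way at every scale.

**Lemma 5.** *There is $U_0\subset U$ with $\operatorname{vol}U_0\ge\frac34\operatorname{vol}U$ such that the following holds for $s\in U_0$, $W\in[\varepsilon,c]$ and $|s'-s|\le W$. For either sign and every $j$, the points $z=\pi_j^\pm(s)$ and $z'=\pi_j^\pm(s')$ satisfy*
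$$|T_s(z'-z)|\preceq W,\qquad \big||z'-y_\pm(s)|^2-|z-y_\pm(s)|^2\big|\preceq W^2.$$

Call $s$ *separated* if the neighbor lists of $y_+(s)$ and $y_-(s)$ differ. Its *rank* is the first index $j$ at which they differ, and its *pair* is $(p,q)=(\pi_j^+(s),\pi_j^-(s))$. For any pair, write $u=(p-q)/|p-q|$.

**Lemma 6.** *The pair of a separated point $s\in U_0$ satisfies*
$$\operatorname{dist}(x(s),\operatorname{Bis}(p,q))\le\varepsilon,\qquad |T_s(p-q)|\preceq\tau,\qquad |p-q|\preceq r.$$

Suppose that more than half of $U$ is separated. We show that this forces a cluster of pairs that a random pool is very unlikely to contain.

**Finding many pairs.** Classify the separated points of $U_0$ by rank and by a tilt $\theta\in\{\sqrt\varepsilon,2\sqrt\varepsilon,\dots\}$. The tilt is $\sqrt\varepsilon$ if $|T_su|<2\sqrt\varepsilon$. Otherwise it is determined by $\theta\le|T_su|<2\theta$.

There are at most $M^3$ classes, so one has volume at least $c/M^3$. For this class set
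$$w=\varepsilon/\theta\in[\varepsilon/2,\sqrt\varepsilon],\qquad W=M^8w.$$
Since $a\ge18$, we have $\varepsilon\le W\le1/M$. Partition $U$ into at most $CW^{-(d-1)}$ cubes of diameter at most $W$. One cube meets the class in a set $E$ with
$$\operatorname{vol}E\ge cW^{d-1}/M^3.$$

We claim that each fixed pair $(p,q)$ accounts for at most $CwW^{d-2}$ of this volume. Let
$$G(s)=\langle x(s)-(p+q)/2,u\rangle.$$
Then $\nabla G(s)=T_su$ and $\nabla^2G=u_d\nabla^2\varphi$, so $G$ is convex or concave. By Lemma 6, $|G|\le\varepsilon$ at the points of $E$ having this pair.

If $\theta=\sqrt\varepsilon$, then $u$ is close to $\pm\nu(s)$, so $|u_d|\ge1/2$. Hence $|\nabla G(s)-\nabla G(s')|\ge c|s-s'|$. The relevant points therefore form a set of diameter at most $C\sqrt\varepsilon=Cw$, which proves the claim in this case.

If $\theta>\sqrt\varepsilon$, each relevant point has $|\partial_iG|\ge\theta/\sqrt d$ for some $i$. On a line parallel to $e_i$, the function $G$ has at most two intervals of monotonicity. The part of the line where $|G|\le\varepsilon$ and $|\partial_iG|\ge\theta/\sqrt d$ thus has length at most $C\varepsilon/\theta=Cw$. Integrating over lines and summing over $i$ proves the claim.

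It follows that the points of $E$ have at least $cM^5$ distinct pairs.

**Locating the pairs.** Choose $s_0\in E$, with pair $(p_0,q_0)$, and write $T=T_{s_0}$ and $y_\pm=y_\pm(s_0)$. For $D\ge1$, define the *window* $\Omega$ as the set of pairs of distinct points $p,q\in K\cap\mathcal B_r$ satisfying
$$|T(p-p_0)|\le Dw,\qquad |T(q-q_0)|\le Dw,\tag{4}$$
$$\big||p-y_+|^2-|p_0-y_+|^2\big|\le Dw^2,\qquad \big||q-y_-|^2-|q_0-y_-|^2\big|\le Dw^2,\tag{5}$$
$$|p-q|\le Dr,\qquad |T(p-q)|\le D\tau,\qquad |Tu|\le D\theta,\tag{6}$$
$$\operatorname{dist}(x(s_0),\operatorname{Bis}(p,q))\le D\varepsilon.\tag{7}$$

For $D=M^{a_1}$, with $a_1$ depending only on $d$, this window contains the pair of every $s\in E$. Conditions (4) and (5) follow from Lemma 5 at $s_0$, because all points of $E$ have the same rank. Condition (6) follows from Lemma 6 and the definition of the tilt, using
$$\|T_s-T\|\le CW\preceq w,\qquad w\le\theta,\qquad wr\le\tau.$$
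Finally, Taylor's formula gives $|G(s_0)|\le\varepsilon+2\theta W+CW^2\preceq\varepsilon$, which is (7).

Now round $s_0,t,p_0,q_0$ to fixed $\varepsilon^2$-nets of $U$, $[\varepsilon/2,\varepsilon]$, $K$ and $K$. Each left side in (4)–(7) changes by at most $C\varepsilon^2$. Increasing $a_1$ by one absorbs this change.

We obtain a deterministic family of at most $m^C$ windows with the following property. For any $S$ and $t$ that separate more than half of $U$, some window in the family contains at least $cM^5$ pairs from $S$.

**Lemma 7.** *Every window satisfies $m^2(\mu\otimes\mu)(\Omega)\preceq\Lambda(\varepsilon)$. Every section $\Omega'$ obtained by fixing $p$ or $q$ satisfies $m\mu(\Omega')\preceq\sqrt{\Lambda(\varepsilon)}$.*

**Excluding crowded windows.** Since $\Lambda(\varepsilon)\le M^{-ad}$, we can choose $a=a(d)$ so that both left sides in Lemma 7 are at most one.

Regard the pool pairs in a fixed window as arcs of a directed graph, and put $J=\lceil M^2\rceil$. The expected number of sets of $J$ vertex-disjoint arcs is at most $1/J!$. The expected number of in-stars and out-stars with $J$ arcs is at most $2m/J!$.

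If none of these configurations occurs, a maximal family of disjoint arcs covers fewer than $2J$ vertices. Every arc meets one of these vertices, and every vertex meets fewer than $2J$ arcs. There are then fewer than $4J^2$ arcs.

For large $m$ we have $J!\ge m^{\log m}$ and $4J^2<cM^5$. A union bound shows that, with probability at least $1-1/m$, no window in the family contains $cM^5$ pool pairs.

On this event, for every admissible subset $S$ of the pool and every $t\in[\varepsilon/2,\varepsilon]$, at least half of $U$ is not separated. At each such $s$, every $k$-prototype classifier on $S$ gives $y_+(s)$ and $y_-(s)$ the same label, so it misclassifies one of them. The maps $(s,t)\mapsto x(s)\pm te_d$ preserve volume and have disjoint images. By SDC and GMC,
$$\mathcal E(g)\ge\frac\varepsilon2\cdot\frac{\operatorname{vol}U}2\cdot\frac{(\varepsilon/4)^\xi}{H^2}\ge(\varepsilon/M)^{1+\xi}.$$
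Replacing $a$ by $a+1$ gives the theorem. ∎

### A.1 Proof of Lemma 4

Choose a point of $\Sigma$ farthest from some fixed point, at distance $R$. Make it the origin, with $e_d$ pointing away from the fixed point. Then
$$\Sigma\subset\{z:z_d\le-|z|^2/(2R)\}.$$
Near zero, $\Sigma$ is a graph with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)\le-I/R$. Choose $\rho>0$ so that the graph over the ball of radius $3\rho$ lies in $\Sigma$, contains $\Sigma\cap B(0,3\rho)$, and satisfies the stated derivative bounds. For small $U$ and large $m$, the assertions about $x(s)\pm te_d$ follow from SBC and the slope bound.

By the displayed inclusion, there are $r_1\in(0,\rho)$ and $c_0>0$ such that $z_d\le-2c_0$ whenever $z\in\mathcal B_{r_1}$ and $|z|\ge\rho$. After shrinking $U$, we may assume that $|y|\le\rho/4$ and $\langle z-y,\nu(s)\rangle\le-c_0$ for all such $z$ and all $s,y$ in the lemma.

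If $r\ge r_1$, then (3) follows from $|z-z'|\le1$. Otherwise there are three cases.

*Both $|z|,|z'|\le2\rho$.* The two points lie within $r$ of graph points $x(v),x(v')$. The slope bound gives
$$|T_s(x(v)-x(v'))|\ge\tfrac{15}{16}|v-v'|\ge\tfrac12|x(v)-x(v')|,$$
which implies (3).

*Both $|z|,|z'|\ge\rho$.* The normal coordinates $\zeta,\zeta'$ of $z-y,z'-y$ are both at most $-c_0$. By Pythagoras,
$$2c_0|\zeta-\zeta'|\le|\zeta^2-\zeta'^2|\le\big||z-y|^2-|z'-y|^2\big|+C|T_s(z-z')|.$$
Adding the tangential displacement gives (3).

*One norm is below $\rho$ and the other is above $2\rho$.* The squared distances to $y$ then differ by at least $\rho^2$, so (3) follows from $|z-z'|\le1$. ∎

### A.2 Proof of Lemma 5

We use an elementary quantitative form of the almost-everywhere second-order regularity of convex functions.

Fix a sign and omit it. For $z\in K$, let $\psi_z(s)=|y(s)-z|^2$. These functions have uniformly bounded first and second derivatives on $3U$, and $\nabla\psi_z(s)=2T_s(y(s)-z)$. For a sufficiently large constant $C_0$, define
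$$\Phi_j(s)=C_0k|s|^2-\sum_{i\le j}\psi_{\pi_i(s)}(s)=\max_{I\subset S,\ |I|=j}\Big(C_0k|s|^2-\sum_{z\in I}\psi_z(s)\Big).$$
Each function in the maximum is convex and $Ck$-Lipschitz, so $\Phi_j$ is too. A subgradient at $s$ is
$$\gamma_j(s)=2C_0ks-\sum_{i\le j}\nabla\psi_{\pi_i(s)}(s).$$

For $W$ below a small constant, put
$$\omega_j(s,W)=\sum_{i=1}^{d-1}\big[\Phi_j(s+2dWe_i)+\Phi_j(s-2dWe_i)-2\Phi_j(s)\big]\ge0.$$
Integrate the $i$th summand along a line in direction $e_i$. It telescopes to two integrals of first differences over intervals of length $2dW$. Hence
$$\int_U\omega_j(s,W)\,ds\le CkW^2.$$

Let $U_0$ be the set where $\omega_j(s,W)\le M^5W^2$ for both signs, all $j$ including $j=0$, and all dyadic $W\in[\varepsilon,2c]$. By Markov's inequality, its complement in $U$ has volume at most $Ck^2M^2/M^5\le C/M$.

Fix $s\in U_0$. The function
$$R(v)=\Phi_j(v)-\Phi_j(s)-\langle\gamma_j(s),v-s\rangle$$
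is nonnegative and convex. Its values at the points $s\pm2dWe_i$ sum to $\omega_j(s,W)$. Their convex hull contains $B(s,2W)$, so $0\le R\le M^5W^2$ on that ball.

For $|s'-s|\le W$, the vector $\gamma_j(s')-\gamma_j(s)$ is a subgradient of $R$ at $s'$. Taking a step of length $W$ in its direction gives $|\gamma_j(s')-\gamma_j(s)|\le M^5W$. Rounding up extends both bounds, within constant factors, to nondyadic $W$.

Subtracting the estimates for $j$ and $j-1$ yields
$$|\nabla\psi_{z'}(s')-\nabla\psi_z(s)|\preceq W,$$
$$|\psi_{z'}(s')-\psi_z(s)-\langle\nabla\psi_z(s),s'-s\rangle|\preceq W^2.$$
Expand $\psi_{z'}$ around $s$. The first inequality gives $|\nabla\psi_{z'}(s)-\nabla\psi_z(s)|\preceq W$. The second then gives $|\psi_{z'}(s)-\psi_z(s)|\preceq W^2$. These are the two assertions. ∎

### A.3 Proof of Lemma 6

Neither $p$ nor $q$ is among the first $j-1$ entries, which the two lists share. Thus $y_+(s)$ is at least as close to $p$ as to $q$, and the reverse holds for $y_-(s)$. The bisector meets the segment joining these two points, which proves the first assertion.

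It follows that $\big||p-y_+(s)|^2-|q-y_+(s)|^2\big|\le4\varepsilon$. With $b=|T_s(p-q)|$, inequality (3) gives
$$|p-q|\le C(r+b).\tag{8}$$
Since $\tau\le r$, it remains to show $b\preceq\tau$. We may assume $b>0$.

Let $\Pi(y)$ be the sum of the $j$ points of $S$ nearest to $y$. These points minimize the sum of squared distances to $y$ among all $j$-subsets. Adding the resulting inequalities for $y$ and $y'$ gives
$$\langle\Pi(y)-\Pi(y'),y-y'\rangle\ge0.\tag{9}$$

Take $v=T_s(p-q)/b$, $y=y_+(s)$ and $y'=y_-(s+\tau v)$. Since $\tau^2\le\varepsilon$,
$$y-y'=-\tau T_s^{\mathsf T}v+O(\varepsilon).$$
By the choice of $j$,
$$\Pi(y)-\Pi(y')=p-q+Z,\qquad Z=\sum_{i\le j}\big(\pi_i^-(s)-\pi_i^-(s+\tau v)\big).$$
Lemma 5 at scale $\tau$ gives $|T_sZ|\preceq\tau$. Combining that lemma with (3) for each summand gives $|Z|\preceq r$.

Substitution into (9), followed by (8), gives
$$\tau b\le\tau|T_sZ|+C\varepsilon(r+b+|Z|).$$
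Since $\varepsilon/\tau\to0$, the term $C\varepsilon b$ can be absorbed on the left. Hence $b\preceq\tau+\varepsilon r/\tau=2\tau$. ∎

### A.4 Proof of Lemma 7

By SDC it suffices to estimate volumes. Fix $p$ and use polar coordinates $q=p-\ell u$. For each $u$, condition (7) confines $\ell$ to an interval of length $4D\varepsilon$. The unit vectors with $|Tu|\le\alpha$ have spherical measure at most $C\alpha^{d-1}$. Therefore
$$\operatorname{vol}\{q:\text{(7) holds},\ |Tu|\le\alpha,\ \ell\le\ell_0\}\preceq\varepsilon(\alpha\ell_0)^{d-1}.\tag{10}$$

To bound a section, first apply (10) with $\alpha=\tau$ and $\ell_0=1$. On each remaining dyadic range $\alpha/2<|Tu|\le\alpha$, condition (6) allows $\ell_0=2D\tau/\alpha$. The section thus has volume $\preceq\varepsilon\tau^{d-1}$. Since $\varepsilon r\le\min\{\varepsilon,r^2\}$,
$$(m\varepsilon\tau^{d-1})^2=m^2\varepsilon^{d+1}r^{d-1}\le\Lambda(\varepsilon).$$
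Sections with $q$ fixed are treated identically.

For the whole window, write $p-y_+=v+\zeta\nu(s_0)$, with $v$ tangential. By (4), $v$ lies in a $(d-1)$-dimensional ball of radius $Dw$. For fixed $v$, let $I_v$ be the set of $\zeta$ for which $p\in K\cap\mathcal B_r$ satisfies (5). On $I_v$, the value $\zeta^2$ lies in an interval of length $2Dw^2$. This fact and (3) give
$$\operatorname{vol}I_v\preceq\min\{w,r\},\qquad\int_{I_v}|\zeta|\,d\zeta\preceq w^2.\tag{11}$$
The same estimates hold for $q$.

If $D\theta>1/2$, then $w\preceq\varepsilon$. Each of $p,q$ is confined to a set of volume $\preceq\varepsilon^d$, and $m^2\varepsilon^{2d}\le\Lambda(\varepsilon)$.

If $D\theta\le1/2$, then $|\langle u,\nu(s_0)\rangle|\ge1/2$. By symmetry, it suffices to consider pairs in which $p$ is at least as far as $q$ from the tangent plane at $x(s_0)$. For these pairs,
$$\ell\le\min\{Dr,\,4(|\zeta|+\varepsilon)\}.$$
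By (10) with $\alpha=D\theta$, the possible points $q$ occupy volume
$$\preceq\varepsilon\theta^{d-1}r^{d-2}\min\{r,|\zeta|+\varepsilon\}.$$
Integrate over $\zeta$ and $v$, using (11), $\varepsilon\le2w$ and $w\theta=\varepsilon$. This gives
$$\operatorname{vol}\Omega\preceq\varepsilon(w\theta)^{d-1}r^{d-2}\min\{r^2,w^2\}\le\Lambda(\varepsilon)/m^2.\qquad∎$$

## B Proof of Theorem 2

Constants now depend only on $d$ and $H$. The hypothesis $\varepsilon\le r/C$ lets us assume that $\varepsilon$ and $\varepsilon/r$ are below any required constant. Put $\kappa=4H$, so that $A=8\kappa+6$ and $r\le1/(8\kappa)$.

The function $\sigma$ is 1-Lipschitz, and $|\nabla\sigma|=1$ on $\mathcal B_{1/H}$. For $x\in\mathcal B_{1/(2H)}$ and every $y$,
$$|\sigma(y)-\sigma(x)-\langle\nabla\sigma(x),y-x\rangle|\le\kappa|y-x|^2.\tag{12}$$
For $|y-x|\le1/(2H)$ this is Taylor's formula, and otherwise it follows from the Lipschitz bound. We also have $\operatorname{vol}\mathcal B_t\le Ct$ for $t\le1/H$. Indeed, normal coordinates on $\mathcal B_{1/H}\subset K$ have Jacobian bounded above and below.

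**Enough pairs are accepted.** Fix $x\in\Sigma$. Use tangential and normal coordinates centered at $x$, with normal $\nu=\nabla\sigma(x)$. The box
$$[0,h/(4\sqrt d)]^{d-1}\times[r/2,r/2+\Delta]$$
and its reflection in the tangent plane both lie in $K$. The box contains
$$J=\lfloor1/r\rfloor^{d-1}\lfloor\Delta/\varepsilon\rfloor\ge1$$
disjoint tiles of tangential side $rh/(4\sqrt d)$ and height $\varepsilon$.

Suppose that $p$ lies in a tile and $q$ in its reflection. Their midpoint satisfies $|o-x|\le h/2$ and $|\langle o-x,\nu\rangle|\le\varepsilon/2$. The vector $p-q$ has normal component in $[r,r+2\Delta]$ and tangential component of length at most $rh/4$. Hence
$$r/2\le b\le r/2+2\Delta,\qquad |u-\nu|\le h/4.$$
Every test point is within $2h$ of $x$, and so lies in $K$. By (12),
$$\sigma(o\pm hv_i+A\varepsilon u)\ge(A/2-1-4\kappa)\varepsilon=2\varepsilon.$$
Similarly, $\sigma\le-2\varepsilon$ at the other test points. The pair is therefore accepted.

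Couple the pool with a Poisson process of intensity $(m/2)\mu$ that it contains except with probability $e^{-cm}$. Each tile and each reflected tile has mean count at least $\vartheta=cm\varepsilon(rh)^{d-1}$, and $J\vartheta^2\ge c\Lambda(\varepsilon)$. By independence, the probability that no tile is occupied together with its reflection is at most
$$\big(1-(1-e^{-\vartheta})^2\big)^J\le e^{-cJ\min\{\vartheta,\vartheta^2\}}\le e^{-c\sqrt{\Lambda(\varepsilon)}}\le e^{-c\log^2m}.$$
Here we used $J\vartheta\ge\sqrt{J\vartheta^2}$ and $\Lambda(\varepsilon)\ge\log^4m$.

Take a union bound over an $h$-net of $\Sigma$, whose size is polynomial in $m$. With probability at least $1-m^{-2}$, every point of $\Sigma$ is within $3h/2$ of an accepted midpoint. It is then within $5h/2$ of a selected one. We work on this event.

**Every accepted pair is accurate.** Acceptance and the assumption on the pilot imply
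$$\sigma(o\pm hv_i+A\varepsilon u)\ge-\varepsilon,\qquad \sigma(o\pm hv_i-A\varepsilon u)\le\varepsilon.$$
Thus $|\sigma(o\pm hv_i)|\le(A+1)\varepsilon$, and $o\in\mathcal B_{1/(2H)}$. Applying (12) at $o$, then adding and subtracting, gives
$$|\sigma(o)|\le C\varepsilon,\qquad |\langle\nabla\sigma(o),v_i\rangle|\le Ch.$$
So $\nabla\sigma(o)$ is within $Ch$ of $u$ or of $-u$. Comparing the test points $o+hv_1\pm A\varepsilon u$ gives
$$-2\varepsilon\le2A\varepsilon\langle\nabla\sigma(o),u\rangle+4\kappa\varepsilon,$$
which excludes the second possibility. From (12) and the arithmetic–geometric mean inequality we now obtain, for every $y$,
$$|\sigma(y)-\langle y-o,u\rangle|\le C_1\varepsilon+2\kappa|y-o|^2.\tag{13}$$

Since $r/2\le b\le3r/4$, this shows that $\sigma(q)<0<\sigma(p)$, so the labels never conflict. Also $\delta(p),\delta(q)\le b+C\varepsilon\le r$, so the output has width $r$. The balls of radius $h/2$ around the selected midpoints have disjoint interiors and lie in $\mathcal B_{2h}$. There are therefore at most $Ch^{-(d-1)}$ selected pairs.

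**Different pairs do not interfere.** Put $C_2=C_1+49\kappa$. Suppose that some $y$ with $\sigma(y)>C_2\varepsilon$ has a negative nearest prototype $q=o-bu$. Every point of the segment $[y,q]$ also has $q$ as a nearest prototype. Since $\sigma(q)<0$, we may move $y$ along this segment until $\sigma(y)=C_2\varepsilon$.

Some selected pair, of half-length $b_1$, then has its midpoint within $3h$ of $y$. Averaging the squared distances from $y$ to its two members gives
$$|y-q|^2\le b_1^2+9\varepsilon\le b^2+12\varepsilon,$$
because $|b_1^2-b^2|\le3r\Delta\le3\varepsilon$. On the other hand, (13) and $4\kappa b\le1/2$ give
$$|y-q|^2=b^2+|y-o|^2+2b\langle y-o,u\rangle\ge b^2+\tfrac12|y-o|^2.$$
Thus $|y-o|^2\le24\varepsilon$. A second application of (13) yields
$$\langle y-o,u\rangle\ge(C_2-C_1-48\kappa)\varepsilon>0.$$
Hence $p=o+bu$ is strictly closer to $y$ than $q$ is, a contradiction. The case $\sigma(y)<-C_2\varepsilon$ is symmetric. ∎

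## C Proof of Theorem 3

**Part (a).** We use Theorem 3.2 of Audibert and Tsybakov (2007). It applies when $P$ is $\beta$-Hölder and the density is bounded above and below on a regular support, such as the fixed convex body $K$. It provides a local polynomial estimator $\hat P$ such that, for all $t>0$ and $\mu$-almost every $x$,
$$\mathbb P\{|\hat P(x)-P(x)|\ge t\}\le C\exp(-ct^2/\varepsilon_n^2).\tag{14}$$
The constants are uniform over $\mathcal P_\beta$.

Run ProtoMirror with the pilot $\operatorname{sign}(2\hat P-1)$, the width $r'=\min\{r,1/(32H)\}$, and the resolution
$$\varepsilon=\big(\varepsilon_n+\varepsilon_*(m,r')\big)\log^2(mn).$$
The assumptions force $m\to\infty$ as $n\to\infty$, and they give $\varepsilon/r'\le C/\log n$. Thus Theorem 2 applies. Moreover, $\bar\varepsilon\le\varepsilon\le C\bar\varepsilon\log^2n$.

The test points are independent of the labeled sample. Each has a density, because it is the midpoint of a pair translated by a function of the pair's difference. At a test point in $K\setminus\mathcal B_\varepsilon$, GMC gives $|P-1/2|\ge\varepsilon/(2H)$. By (14), the probability that the pilot errs at any such point is at most
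$$Cm^2e^{-c\log^4n}\le n^{-2}.$$

Outside this event and the exceptional event of Theorem 2, the assertions on width and size hold, and
$$\mathcal E\le\int_{\mathcal B_{C\varepsilon}}H\delta\,d\mu\le C\varepsilon^2.$$
The exceptional events contribute at most $m^{-2}+n^{-2}\le\bar\varepsilon^{\,2}$ to the expectation.

**Part (b).** Apply Theorem 1 to one fixed member of $\mathcal P_\beta$, such as the distribution with regression function $P_0$ below. With probability at least $1/2-1/m$, its conclusion holds and the output has width $r$. This gives the lower bound $\widetilde\Omega(\varepsilon_*^2)$.

The bound $c\varepsilon_n^2$ for arbitrary rules follows from the standard Assouad argument, which we include. Let $\mu$ be uniform on $K$, choose $B(o,2R)\subset K$, and put
$$P_0(x)=\tfrac12+\tfrac14(R^2-|x-o|^2).$$
Set $t=n^{-1/(2\beta+d)}$. Choose $N\ge ct^{-(d-1)}$ points $x_j$ on the sphere $|x-o|=R$, more than $2t$ apart. Let $\psi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on $B(0,1/2)$. For $\omega\in\{-1,1\}^N$, define
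$$P_\omega(x)=P_0(x)+c_0t^\beta\sum_j\omega_j\psi\big((x-x_j)/t\big).$$

Because $\beta\ge2$, the perturbation has $C^2$ norm and $\beta$-Hölder constant at most $Cc_0$. Fix $c_0$ small. By the implicit function theorem, $\{P_\omega=1/2\}$ is a radial graph with uniformly bounded $C^2$ norm, and $|\nabla P_\omega|$ is bounded below near it. All these distributions therefore belong to $\mathcal P_\beta$ when $H$ is large enough.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of the data is at most $Cnc_0^2t^{2\beta+d}=Cc_0^2$. The pool contributes nothing, since its law does not depend on $\omega$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Under uniform $\omega$, every estimator of $\omega_j$ thus errs with probability at least $1/4$.

The disjoint sets
$$E_j=\{x\in B(x_j,t/2):|P_0(x)-1/2|\le c_0t^\beta/2\}$$
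have measure at least $ct^{d-1+\beta}$. On $E_j$ we have $g^*=\omega_j$ and $\eta\ge c_0t^\beta$. The prediction at each point of $E_j$ is an estimator of $\omega_j$. Integrating over these sets and averaging over $\omega$ gives
$$\sup_\omega\mathbb E\,\mathcal E\ge cNt^{d-1+2\beta}\ge c\varepsilon_n^2.\qquad∎$$

## D Failure of the barrier with many votes

The dependence on $k$ in Theorem 1 cannot be removed when $d\ge4$. Let $\mu$ be uniform on $K=B(0,1/2)$. Let $\Sigma$ be the sphere of radius $1/4$, with $g^*=+1$ inside, and assume the two-sided GMC.

Put $\rho=1/32$. Choose $R\in(1/4-\rho,1/4+\rho)$ so that $B(0,R)$ contains exactly half of $B(x,\rho)$ when $|x|=1/4$. Keep the whole pool, and label a point $+1$ exactly when it lies in $B(0,R)$. Classify by majority among the $k=\lfloor m(2\rho)^d\rfloor$ nearest points.

By the Vapnik–Chervonenkis inequality, with probability at least $1-1/m$, the empirical masses of all balls and of their intersections with $B(0,R)$ are within $C\sqrt{\log m/m}$ of the true masses. On this event, for large $m$, the $k$ neighbors of any $x\in K$ lie within $3\rho$ of it. The vote is therefore unanimous and correct when $\delta(x)\ge4\rho$.

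For the remaining $x$, the neighbor ball and $B(x,\rho)$ are nested and differ by $O(\sqrt{m\log m})$ pool points. The fraction of positive votes is
$$\frac{\operatorname{vol}(B(x,\rho)\cap B(0,R))}{\operatorname{vol}B(x,\rho)}+O\big(\sqrt{\log m/m}\big).$$
The first term is nonincreasing in $|x|$. It equals $1/2$ at $|x|=1/4$ and has negative derivative there.

The classifier is thus correct outside an envelope of width $O(\sqrt{\log m/m})$, and its excess error is $O((\log m/m)^{(1+\xi)/2})$. For $d\ge4$, this is polynomially smaller than $\varepsilon_*(m,1)^{1+\xi}$.
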